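\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}

\title[Global dynamics of HIV/AIDS with risk groups]{Global dynamics of
HIV/AIDS models with risk groups, AIDS-induced mortality and targeted PrEP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pre-exposure prophylaxis (PrEP) is meant for people at high risk of HIV
infection, so its effect has to be studied in populations with several risk
groups. When AIDS causes deaths, the group sizes and the mixing probabilities
change with time, and the usual Lyapunov functions for multigroup models no
longer apply. We consider the SICAE model of Silva and Torres with any number
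of groups, which meet in a connected system of venues and mix proportionately
in each venue. PrEP is fully protective, its uptake and default rates depend on
the group, and the course of infection is the same in all groups. We assume
that treated individuals do not transmit, or else that two explicit
inequalities hold. These do not involve the contact structure and are satisfied
by the calibrations for Cape Verde. We prove that the disease-free equilibrium
is globally asymptotically stable if $R_0\le1$, and that there is a unique,
globally asymptotically stable endemic equilibrium if $R_0>1$. The AIDS-induced
death rate may be arbitrarily large. The proof also covers the classical
one-stage HIV models with proportionate, preferred or structured mixing and
common progression and death rates, for all values of these rates. As an
application, we show that an optimal constant allocation of a limited PrEP
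supply either eliminates HIV or gives priority to the riskier groups.
\end{abstract}

\maketitle

\section{Introduction}

The risk of acquiring the human immunodeficiency virus (HIV) varies greatly
within a population. Individuals differ in their number of partners and in the
places where they meet them, and small groups can sustain an epidemic.
Prevention policy reflects this. Antiretroviral therapy (ART) is recommended
for all infected individuals, whereas pre-exposure prophylaxis (PrEP) is
offered to uninfected individuals according to their risk.

In \cite{ST}, Silva and Torres add PrEP to their SICA model for HIV and the
acquired immunodeficiency syndrome (AIDS), and obtain the SICAE model. They
study global stability of the endemic equilibrium when there are no
AIDS-induced deaths and no PrEP defaults, and ask what happens otherwise. They
also stress that the supply of PrEP is limited and should go to those at
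highest risk. Their population mixes homogeneously, however, so their model
cannot say who should receive it. In \cite{Lotfi}, global stability is obtained
for a homogeneous SICA model whose incidence depends only on the susceptible
and pre-AIDS classes; see also the survey \cite{STsurvey}.

Models with risk groups go back to the first years of the epidemic. In
\cite{AMMJ}, Anderson, Medley, May and Johnson divide the population by sexual
activity and assume proportionate mixing. Jacquez and collaborators introduce
preferred mixing in \cite{JSKSP} and structured mixing in \cite{JSK}.
Thresholds, global stability of the disease-free state and uniqueness of the
endemic equilibrium for such models are studied in \cite{JSKSP,Lin1,Lin2,SJ}.
To our knowledge, global stability of the endemic equilibrium with arbitrary
disease-induced mortality has remained open, even for proportionate mixing and
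a single infected stage.

The difficulty is that deaths change the denominators in the force of
infection. The global theory of multigroup models covers groups of constant
size \cite{LY}, bilinear incidence \cite{GLS}, and residence-time models with
asymptotically constant populations \cite{BI}. In the recent study \cite{PVSG}
of a four-group model for prioritized PrEP, global stability of the
disease-free equilibrium is established only without disease-induced mortality.
Varying denominators can also change the dynamics. They can produce multiple
endemic equilibria \cite{HCC} and backward bifurcation \cite{Sharomi}, and they
can destabilize the endemic equilibrium when infectivity depends on the age of
infection \cite{TCC}.

In this paper, we determine the global dynamics of the SICAE model with any
number of risk groups and any connected structured mixing. As in \cite{ST},
PrEP is fully protective. The course of infection is common to all groups, and
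the treated class satisfies condition \eqref{H} below, which is automatic if
treated individuals do not transmit. We prove that $R_0$ is a sharp global
threshold (Theorems~\ref{thm:dfe} and~\ref{thm:ee}). There is no upper bound on
AIDS mortality, on the heterogeneity of the contact rates, or on the PrEP
uptake and default rates. For the one-stage versions of the models in
\cite{AMMJ,JSKSP,JSK}, with rates of progression and death common to all
groups, no analogue of \eqref{H} is needed (Corollary~\ref{cor:AM}).

The proof compares two inequalities, one for each group and one for each venue,
both valid up to a total time derivative. They can be added over an arbitrary
contact network because each contact is counted for both partners. Adding
inequalities for the parts of a system is the dissipativity method of Willems
\cite{Willems}, and our group inequality is a variant of the logarithmic
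computation used in \cite{GLS,ST}. The new ingredient is the venue inequality
(Proposition~\ref{prop:venue}), in which the varying denominator is kept as a
weight.

Section~\ref{sec:model} presents the model, its equilibria and condition
\eqref{H}, which we check for Cape Verde. The venue inequality is proved in
Section~\ref{sec:venue}, and the stability theorems in
Section~\ref{sec:global}. In Section~\ref{sec:opt}, we study the optimal
constant allocation of a limited PrEP supply. Section~\ref{sec:end} contains
conclusions and open questions.

\section{The SICAE model with risk groups}
\label{sec:model}

The population consists of groups $i=1,\dots,n$. Each group is divided into
susceptible individuals ($S_i$), infected individuals without AIDS symptoms
($I_i$), individuals under ART ($C_i$), individuals with AIDS ($A_i$), and PrEP
users ($E_i$). Its size is $N_i=S_i+I_i+C_i+A_i+E_i$.

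Contacts take place in venues $k=1,\dots,l$. A member of group $i$ makes
contacts in venue $k$ at rate $c_{ik}\ge0$, and mixing within a venue is
proportionate. The force of infection on group $i$ is
\begin{equation}
\label{eq:foi}
\lambda_i=\sigma_i\sum_k c_{ik}\Gamma_k,\qquad
\Gamma_k=\beta_k\,
\frac{\sum_j c_{jk}(I_j+\eta_CC_j+\eta_AA_j)}{\sum_j c_{jk}N_j}.
\end{equation}
Here $\beta_k$ is the transmission coefficient of the venue, $\sigma_i$ is the
relative susceptibility of the group, and $\eta_C$, $\eta_A$ measure the
relative infectiousness of the classes $C$ and $A$. We assume that $c=(c_{ik})$
has no zero row or column and that $cc^T$ is irreducible. Thus any two groups
are linked by a chain of shared venues. This is the structured mixing of
\cite{JSK}. One venue gives proportionate mixing, while a common venue together
with a private venue for each group gives preferred mixing.

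Put $\xi_1=\alpha+\mu+d$, $\xi_2=\omega+\mu$ and $\xi_3=\rho+\phi+\mu$. The
model is
\begin{equation}
\label{eq:model}
\begin{cases}
\dot S_i=\Lambda_i-\lambda_iS_i-(\mu+\psi_i)S_i+\theta_iE_i,\\
\dot I_i=\lambda_iS_i-\xi_3I_i+\alpha A_i+\omega C_i,\\
\dot C_i=\phi I_i-\xi_2C_i,\\
\dot A_i=\rho I_i-\xi_1A_i,\\
\dot E_i=\psi_iS_i-(\mu+\theta_i)E_i .
\end{cases}
\end{equation}
The rates describe recruitment ($\Lambda_i$), natural and AIDS-induced death
($\mu$, $d$), uptake and default of ART ($\phi$, $\omega$), progression to AIDS
($\rho$), treatment of AIDS ($\alpha$), and uptake and default of PrEP
($\psi_i$, $\theta_i$). The parameters $\Lambda_i,\mu,\beta_k,\sigma_i$ are
positive and all others are nonnegative. For $n=l=1$ we recover the model of
\cite{ST}. We write $x$ for the state and $B_i=\lambda_iS_i$ for the incidence
in group $i$.

Since $\Lambda_i-(\mu+d)N_i\le\dot N_i\le\Lambda_i-\mu N_i$, the compact region
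\[
\Omega=\Bigl\{x\in\R_+^{5n}:\
\frac{\Lambda_i}{2(\mu+d)}\le N_i\le\frac{2\Lambda_i}{\mu}
\ \text{ for all } i\Bigr\}
\]
is positively invariant. Every nonnegative solution with all $N_i(0)>0$ enters
it in finite time, so we work in $\Omega$. An \emph{entire solution} is a
solution $x:\R\to\Omega$. The $\lambda_i$ are bounded, so $\inf_\R S_i>0$ along
every entire solution. If the $\lambda_i$ are replaced by nonnegative
constants, then \eqref{eq:model} becomes an affine system. Its matrix has
nonnegative off-diagonal entries and column sums at most $-\mu$, and is
therefore Hurwitz.

\subsection{Equilibria and the reproduction number}

The mean times that an infected individual spends in $I$, $C$ and $A$ are
\[
T_I=\Bigl(\xi_3-\frac{\phi\omega}{\xi_2}-\frac{\rho\alpha}{\xi_1}\Bigr)^{-1},
\qquad T_C=\frac{\phi T_I}{\xi_2},\qquad T_A=\frac{\rho T_I}{\xi_1}.
\]
We set
\[
T=T_I+T_C+T_A,\qquad \tau=T_I+\eta_CT_C+\eta_AT_A,\qquad f=dT_A .
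\]
The number $f$ is the probability of dying of AIDS, and substitution gives
\begin{equation}
\label{eq:f}
1-f=\mu T>0 .
\end{equation}
We also put
\[
L_k=\sum_i c_{ik}\Lambda_i,\qquad
\pi_i=\frac{\mu+\theta_i}{\mu+\theta_i+\psi_i}.
\]
At an equilibrium with incidences $B_i^*$, one has
\begin{equation}
\label{eq:equil}
\begin{gathered}
(I_i^*,C_i^*,A_i^*)=(T_I,T_C,T_A)B_i^*,\qquad \mu N_i^*=\Lambda_i-fB_i^*,\\
\mu(S_i^*+E_i^*)=\Lambda_i-B_i^*,\qquad S_i^*=\pi_i(S_i^*+E_i^*).
\end{gathered}
\end{equation}
Hence equilibria correspond, through $r=c^TB^*$, to the fixed points in
$\prod_k[0,L_k]$ of the continuous order-preserving map $\Psi$ given by
\begin{equation}
\label{eq:Psi}
\Psi_k(r)=\sum_i c_{ik}
\frac{\Lambda_i\pi_i\lambda_i(r)}{\mu+\pi_i\lambda_i(r)},\qquad
\lambda_i(r)=\mu\tau\sigma_i\sum_k\frac{\beta_kc_{ik}r_k}{L_k-fr_k}.
\end{equation}
The fixed point $r=0$ gives the disease-free equilibrium $\Sigma_0$. The
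reproduction number $R_0$, in the sense of \cite{vdDW}, is the spectral radius
of the irreducible matrix
\begin{equation}
\label{eq:M}
M_{ij}=\tau\sigma_i\pi_i\Lambda_i\sum_k\frac{\beta_kc_{ik}c_{jk}}{L_k}.
\end{equation}

\begin{lemma}
\label{lem:exist}
If $R_0>1$, then \eqref{eq:model} has an equilibrium $\Sigma_+$ with $B_i^*>0$
for all $i$.
\end{lemma}

\begin{proof}
Let $q$ be a positive vector with $Mq=R_0q$. Then $\Psi'(0)c^Tq=R_0c^Tq$, so
$\Psi(\varepsilon c^Tq)>\varepsilon c^Tq$ in every component for small
$\varepsilon>0$. The iterates of $\varepsilon c^Tq$ increase to a positive
fixed point.
\end{proof}

\begin{remark}
For $n=l=1$ and $c_{11}=\sigma_1=1$, we get
$R_0=\beta\tau(\mu+\theta)/(\mu+\theta+\psi)$. The expression in
\cite[Section~3.1]{ST} is $\beta\tau$, the reproduction number without PrEP.
\end{remark}

\subsection{The condition on the treated class and the case of Cape Verde}

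Our stability results for \eqref{eq:model} assume that
\begin{equation}
\label{H}
\tag{H}
\eta_C=0,\qquad\text{or}\qquad
\omega\le\alpha+d\ \text{ and }\ \eta_C\le2\mu\tau .
\end{equation}
The inequality $\omega\le\alpha+d$ says that an average stay under ART is at
least as long as an average stay in the AIDS class. To interpret the last
inequality, note that
\[
\frac{\partial\tau}{\partial\phi}=\frac{T_I}{\xi_2}(\eta_C-\mu\tau).
\]
It therefore holds, with a factor of two to spare, whenever faster ART uptake
does not increase $R_0$. Condition \eqref{H} involves neither the contact
structure nor PrEP.

The values used for Cape Verde in \cite{ST} are $\mu=1/69.54$, $\phi=1$,
$\rho=0.1$, $\alpha=0.33$, $\omega=0.09$ and $d=1$. For
$(\eta_C,\eta_A)=(0.015,1.3)$ they give $2\mu\tau\approx0.157$, and for
$(\eta_C,\eta_A)=(0.04,1.35)$ they give $2\mu\tau\approx0.187$. Thus \eqref{H}
holds in both cases. Here $f\approx0.33$, so AIDS mortality is far from
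negligible. The calibration for Morocco in \cite{Lotfi} has $\eta_C=0$ and also
satisfies \eqref{H}.

\section{An inequality for a single venue}
\label{sec:venue}

\subsection{Inequalities up to a total derivative}

Throughout, $\A$ denotes either one of the following two spaces:
\begin{itemize}
\item $\A_b$, the bounded continuous functions on $\R$;
\item $\A_c$, the continuous functions with the same finite limit at $-\infty$
and $+\infty$.
\end{itemize}
Each is closed under convolution with probability densities. Moreover, a
continuous function of finitely many members of $\A$, defined on a compact set
containing their joint range, belongs to $\A$. We write
\[
u\preceq v\quad\text{if}\quad u\le v+\dot U
\ \text{ for some } U\in\A\cap C^1(\R),
\]
and $u\simeq v$ if $u=v+\dot U$ for such a $U$. These relations are transitive.
They may be added, and multiplied by nonnegative constants. If
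$u\in\A\cap C^1$ and $h$ is continuous on the closure of its range, then
$h(u)\dot u\simeq0$.

For $\xi>0$, let
\[
K_\xi u(t)=\int_0^\infty\xi\,\mathrm e^{-\xi s}u(t-s)\,ds .
\]
This is the unique bounded solution of $\dot v=\xi(u-v)$. We abbreviate
$K_1=K_{\xi_1}$ and $K_2=K_{\xi_2}$. Similarly, the $(I,C,A)$ equations of
\eqref{eq:model}, with the incidence replaced by $u\in\A$, have a unique
bounded solution. It has the form
\[
(I,C,A)=(T_Iy,\ T_CK_2y,\ T_AK_1y),\qquad y=Gu,
\]
where $G$ is convolution with a probability density on $[0,\infty)$. All these
operators commute. Since $\xi_3T_I=1+\omega T_C+\alpha T_A$, the equation for
$I$ reads
\begin{equation}
\label{eq:G}
u=y+T_I\dot y+\omega T_C(y-K_2y)+\alpha T_A(y-K_1y),\qquad y=Gu .
\end{equation}

The first lemma is elementary. Inequalities of this kind are classical in
absolute stability theory \cite{ZF}.

\begin{lemma}
\label{lem:one}
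Let $u\in\A$ take values in a compact interval $J$, and let $\xi>0$. If $h$ is
continuous and nondecreasing on $J$, and $F$ is convex and $C^1$ on $J$, then
\[
h(u)(u-K_\xi u)\succeq0,\qquad F(u)\succeq F(K_\xi u).
\]
\end{lemma}

\begin{proof}
With $v=K_\xi u$, we have $h(u)(u-v)\ge h(v)\dot v/\xi\simeq0$ and
$F(u)-F(v)\ge F'(v)\dot v/\xi\simeq0$.
\end{proof}

The second lemma shows that logarithmic derivatives keep a useful sign when
they are multiplied by a suitable time-dependent weight.

\begin{lemma}
\label{lem:two}
Let $y\in\A\cap C^1$ with $\inf y>0$, and let $m=K_\mu y$. Let $g$ be
nonnegative, nondecreasing and $C^1$ near $[\inf m,\sup m]$. Then:
\begin{enumerate}
\item[(a)] $g(m)\,\dot y/y\preceq0$;
\item[(b)] $g(m)\,y/K_\xi y\preceq g(m)$ for every $\xi\ge\mu$;
\item[(c)] $g(m)\,u/y\preceq g(m)$ if $y=Gu$ with $u\in\A$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), put $v=y$ and $\epsilon=0$. For (b), put $v=K_\xi y$ and
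$\epsilon=\mu/\xi\le1$, so that $y=v+\dot v/\xi$. In both cases the claim is
$g(m)\dot v/v\preceq0$. Let $p=K_\mu v$. Then
\[
\dot p=\mu(v-p),\qquad m=\epsilon v+(1-\epsilon)p .
\]
Also, $p$ equals $m$ or $K_\xi m$, so it takes values in $[\inf m,\sup m]$.
Define
\[
U=\int_p^v g\bigl(\epsilon s+(1-\epsilon)p\bigr)\frac{ds}{s}
+\int_{\inf m}^p g(s)\frac{ds}{s}.
\]
In the first integral, $g$ is evaluated between $p$ and $m$. Hence $U$ is well
defined and belongs to $\A\cap C^1$. Differentiation gives
\[
\dot U=g(m)\frac{\dot v}{v}
+\mu(1-\epsilon)(v-p)\int_p^v g'\bigl(\epsilon s+(1-\epsilon)p\bigr)\frac{ds}{s}
\ \ge\ g(m)\frac{\dot v}{v}.
\]
This proves (a) and (b). For (c), divide \eqref{eq:G} by $y$, use
$1-K_jy/y\le y/K_jy-1$ for $j=1,2$, and multiply by $g(m)$. Since
$\xi_1,\xi_2\ge\mu$, parts (a) and (b) apply.
\end{proof}

\subsection{The venue inequality}

Fix numbers $0\le r<L$ and a nonnegative function $b\in\A$. In the application,
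$b$ is the contact-weighted incidence among those who attend a venue, and $r$
is its equilibrium value. Define
\begin{equation}
\label{eq:signals}
\begin{gathered}
y_I=Gb,\qquad y_C=K_2y_I,\qquad y_A=K_1y_I,\\
w=\frac{T_Iy_I+\eta_CT_Cy_C+\eta_AT_Ay_A}{\tau},\\
\bar b=K_\mu b,\qquad \nu=K_1\bar b,\qquad m=K_\mu y_A,\qquad a=g(m),
\end{gathered}
\end{equation}
where
\[
g(s)=\frac{L-fr}{L-fs},\qquad\text{and let}\qquad
F(s)=\frac{(L-r)^2}{L-s}-(L-r).
\]
The function $g$ is smooth, positive and nondecreasing near $[0,L]$, and $F$ is
convex on $[0,L)$. The weight $a$ will be the ratio of the equilibrium
denominator in \eqref{eq:foi} to the current one. The sum
$Y=T_Iy_I+T_Cy_C+T_Ay_A$ satisfies $\dot Y=b-\mu Y-fy_A$, and so
\begin{equation}
\label{eq:balance}
\bar b=\mu Y+fm .
\end{equation}

\begin{proposition}
\label{prop:venue}
Assume \eqref{H} and $\sup\bar b<L$. If $r>0$, assume also that $\inf b>0$; if
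$r=0$, interpret $r/b$ as $0$. Then
\begin{equation}
\label{eq:venue}
a\,w\Bigl(1-\frac rb\Bigr)+\frac{\mu T_I}{2L}(\nu-r)^2\ \preceq\ F(\bar b).
\end{equation}
\end{proposition}

\begin{proof}
Put $\hat y=K_2y_A$, $\tilde m=K_\mu y_I$ and $\tilde a=g(\tilde m)$. The
functions $\nu$, $\tilde m=G\bar b$ and $m=G\nu$ take values in
$[0,\sup\bar b]$. Since $\dot m=\mu(y_A-m)$, we have $ay_A\simeq am$. The first
two steps establish
\begin{equation}
\label{eq:three}
\begin{gathered}
ay_A\Bigl(1-\frac rb\Bigr)\preceq a(m-r),\qquad
a\hat y\Bigl(1-\frac rb\Bigr)\preceq a(\hat y-r),\\
ay_I\Bigl(1-\frac rb\Bigr)\preceq a(m-r).
\end{gathered}
\end{equation}

\smallskip
\emph{Step 1: the inequalities for $y_A$ and $\hat y$.} They are immediate if
$r=0$. If $r>0$, it suffices to prove
\begin{equation}
\label{eq:late}
a\,\frac{y_A}{b}\succeq a,\qquad a\,\frac{\hat y}{b}\succeq a .
\end{equation}
Let $z=K_1b$, so that $y_A=Gz$. Lemma~\ref{lem:two}, applied to $y_A$, gives
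\begin{equation}
\label{eq:ratios}
a\,\frac{z}{y_A}\preceq a,\qquad a\,\frac{y_A}{\hat y}\preceq a .
\end{equation}

To treat the ratio $b/z$, we bound the rate of change of $a$. By
\eqref{eq:balance}, $L-fm\ge\mu T_Ay_A$. By \eqref{eq:f},
$L-fm\ge(1-f)m\ge\mu T_Am$. Hence $\dot a/a=\mu dT_A(y_A-m)/(L-fm)$ satisfies
\[
\Bigl|\frac{\dot a}{a}\Bigr|\le d\,\frac{|y_A-m|}{\max\{y_A,m\}}
\le\xi_1\Bigl|\ln\frac{y_A}{m}\Bigr| .
\]
Taking signs into account, $\dot a/(\xi_1a)$ lies between $0$ and $\ln(y_A/m)$.
Differentiate $a\ln(z/m)$ and use $a\dot m/m\simeq0$. With
$\zeta=\ln(y_A/z)$, we obtain
\begin{equation}
\label{eq:bz}
a\Bigl(\frac bz-1\Bigr)=\frac{a\dot z}{\xi_1z}
\simeq\frac{\dot a}{\xi_1}\ln\frac mz\le\frac{a\zeta^2}{4},
\end{equation}
because $\ln(y_A/m)$ and $\ln(m/z)$ have sum $\zeta$.

The last term is absorbed by the inequality
\begin{equation}
\label{eq:elem}
2\mathrm e^{\zeta/2}+1+\mathrm e^{-\zeta}
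\ge3\mathrm e^{\zeta/3}+\mathrm e^{-\zeta}\ge4+\frac{\zeta^2}{4}
\qquad(\zeta\in\R).
\end{equation}
Its first part is the arithmetic--geometric mean inequality. For the second
part, the middle expression has value $4$ and derivative $0$ at $\zeta=0$, and
its second derivative is
$3(\mathrm e^{\zeta/3}/9)+\mathrm e^{-\zeta}\ge4\cdot9^{-3/4}>1/2$. Applying
the mean inequality to the terms in parentheses below, we get
\[
\Bigl(\frac{y_A}{b}+\frac bz\Bigr)+\frac{z}{y_A}\ge3+\frac{\zeta^2}{4},
\qquad
\Bigl(\frac{\hat y}{b}+\frac{y_A}{\hat y}+\frac bz\Bigr)+\frac{z}{y_A}
\ge4+\frac{\zeta^2}{4}.
\]
Multiplying by $a$ and using \eqref{eq:ratios} and \eqref{eq:bz} proves
\eqref{eq:late}.

\smallskip
\emph{Step 2: the inequality for $y_I$.} We have $y_I-y_A=\dot y_A/\xi_1$ and
$\dot m=\xi_1(\tilde m-m)$. Differentiating $a(y_A-m)$ gives
$a\dot y_A\simeq-\dot a(y_A-m)=-g'(m)\dot m^2/\mu$. Therefore
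\begin{equation}
\label{eq:Q}
ay_I\simeq am-Q,\qquad Q=\frac{\xi_1}{\mu}\,g'(m)(\tilde m-m)^2\ge0 .
\end{equation}
This settles the case $r=0$. If $r>0$, Lemma~\ref{lem:two}(c), applied to
$y_I$, gives $\tilde a\,b/y_I\preceq\tilde a$. It follows that
\[
a\,\frac{y_I}{b}\ge2\sqrt{a\tilde a}-\tilde a\,\frac{b}{y_I}
\succeq a-\bigl(\sqrt a-\sqrt{\tilde a}\bigr)^2 .
\]
Since $rf\le L\xi_1T$ and $L-f\tilde m\ge L(1-f)=L\mu T$, we have
\[
r\bigl(\sqrt a-\sqrt{\tilde a}\bigr)^2\le r\,\frac{(a-\tilde a)^2}{\tilde a}
=\frac{rf}{L-f\tilde m}\,g'(m)(\tilde m-m)^2\le Q .
\]
Thus $ra\,y_I/b\succeq ra-Q$. Together with \eqref{eq:Q}, this completes the
proof of \eqref{eq:three}.

\smallskip
\emph{Step 3: combination.} Applying $K_2$ to $y_I=y_A+\dot y_A/\xi_1$ gives
\[
y_C=\frac{\xi_2}{\xi_1}\,y_A+\Bigl(1-\frac{\xi_2}{\xi_1}\Bigr)\hat y .
\]
By \eqref{H}, the function $w$ is therefore a convex combination of $y_I$,
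$y_A$ and $\hat y$, in which $\hat y$ has weight $2\chi\mu T_C$ for some
$\chi\in[0,1]$. So \eqref{eq:three} yields
\begin{equation}
\label{eq:upper}
a\,w\Bigl(1-\frac rb\Bigr)\preceq a(m-r)+2\chi\mu T_C\,a(\hat y-m).
\end{equation}

\smallskip
\emph{Step 4: a lower bound for $F(\bar b)$.} Put
\[
D=(a-1)(am-r),\qquad Z=L-r-a(L-\nu).
\]
The definition of $a$ gives $L(a-1)=f(am-r)$, and so $fD=L(a-1)^2$. As
$0\le f<1$, and $a=1$ when $f=0$, it follows that $D\ge L(a-1)^2$. Expanding
$Z^2$ and using \eqref{eq:f}, we find
\begin{align*}
F(\nu)&=(2a-1)(L-r)-a^2(L-\nu)+\frac{Z^2}{L-\nu}\\
&=a(m-r)+\mu TD+a^2(\nu-m)+\frac{Z^2}{L-\nu}.
\end{align*}
Applying $K_2$ to $y_A=m+\dot m/\mu$ gives
\begin{equation}
\label{eq:yhat}
\mu(\hat y-m)=\omega(m-K_2m).
\end{equation}
Since $m=G\nu$, identity \eqref{eq:G} then becomes
\[
\nu-m=T_I\dot m+\mu T_C(\hat y-m)+\alpha T_A(m-K_1m).
\]
Now $a^2$ is a nondecreasing function of $m$. Lemma~\ref{lem:one} therefore
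gives $a^2(\nu-m)\succeq\mu T_Ca^2(\hat y-m)$. It also gives
$F(\bar b)\succeq F(\nu)$. Subtracting \eqref{eq:upper}, we arrive at
\begin{equation}
\label{eq:diff}
F(\bar b)-a\,w\Bigl(1-\frac rb\Bigr)\succeq
\mu TD+\frac{Z^2}{L}+\mu T_C(a^2-2\chi a)(\hat y-m).
\end{equation}

With $s_+=\max\{s,0\}$, write
\[
a^2-2\chi a=\bigl[(a-\chi)_+^2-\chi^2\bigr]+(\chi-a)_+^2 .
\]
The bracket is a nondecreasing function of $m$. By \eqref{eq:yhat} and
Lemma~\ref{lem:one}, its product with $\hat y-m$ is $\succeq0$. The other term
vanishes unless $a<1$. In that case $m<r$, and
\[
(\chi-a)_+^2(\hat y-m)\ge-(1-a)^2m\ge-(1-a)(r-am)=-D .
\]
Since $T-T_C\ge T_I$, the right-hand side of \eqref{eq:diff} is thus
$\succeq\mu T_IL(a-1)^2+Z^2/L$. Finally, $\nu-r=Z+(a-1)(L-\nu)$, so
$(\nu-r)^2\le2Z^2+2L^2(a-1)^2$. As $\mu T_I\le1$, this proves
\eqref{eq:venue}.
\end{proof}

\section{Global stability}
\label{sec:global}

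\subsection{Classification of entire solutions}

\begin{proposition}
\label{prop:entire}
Assume \eqref{H}.
\begin{enumerate}
\item[(i)] If $R_0\le1$, then $\Sigma_0$ is the only entire solution.
\item[(ii)] If $R_0>1$, then the equilibrium $\Sigma_+$ of
Lemma~\ref{lem:exist} is the only entire solution with $\inf_\R B_i>0$ for all
$i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x$ be an entire solution of the stated kind. Stars refer to the
equilibrium $\Sigma^*$, which is $\Sigma_0$ in case (i) and $\Sigma_+$ in case
(ii). In case (i), we interpret $B_i^*/B_i$ as $0$. Steps 1--3 hold for either
choice of $\A$ that contains the components of $x$.

\smallskip
\emph{Step 1: the groups.} Put $X_i=S_i+E_i$, $s_i=S_i/S_i^*$ and
$e_i=K_{\mu+\theta_i}s_i$. Then $E_i=E_i^*e_i$, also when $\psi_i=0$. Divide
the equation for $S_i$ by $s_i$, and use $\dot s_i/s_i\simeq0$,
$\Lambda_i=B_i^*+\mu X_i^*$ and $\psi_iS_i^*=(\mu+\theta_i)E_i^*$. This gives
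\[
\lambda_iS_i^*-\frac{B_i^*}{s_i}\simeq
\mu X_i^*\Bigl(\frac1{s_i}-1\Bigr)+\theta_iE_i^*\Bigl(\frac{e_i}{s_i}-1\Bigr).
\]
Here $e_i/s_i-1\ge1-s_i/e_i\simeq0$. By Lemma~\ref{lem:one} and the
Cauchy--Schwarz inequality,
\[
\frac{X_i^*}{s_i}\succeq\frac{S_i^*}{s_i}+\frac{E_i^*}{e_i}
\ge\frac{(X_i^*)^2}{X_i}.
\]
Consequently,
\begin{equation}
\label{eq:group}
\lambda_iS_i^*\Bigl(1-\frac{B_i^*}{B_i}\Bigr)\succeq\Phi_i,
\qquad \Phi_i=\mu\Bigl(\frac{(X_i^*)^2}{X_i}-X_i^*\Bigr).
\end{equation}

\smallskip
\emph{Step 2: the venues.} For venue $k$, use the notation \eqref{eq:signals},
with a subscript $k$, for the data
\[
L_k,\qquad b_k=\sum_ic_{ik}B_i,\qquad r_k=\sum_ic_{ik}B_i^* .
\]
From $\dot X_i=\Lambda_i-B_i-\mu X_i$ we get
\begin{equation}
\label{eq:X}
\mu\sum_ic_{ik}X_i=L_k-\bar b_k,\qquad \mu\sum_ic_{ik}X_i^*=L_k-r_k .
\end{equation}
Thus $r_k<L_k$ and $\sup\bar b_k<L_k$, and Proposition~\ref{prop:venue}
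applies. The course of infection is the same in all groups, so the
contact-weighted sums of $(I_i,C_i,A_i)$ solve the $(I,C,A)$ equations with
incidence $b_k$. Hence the numerator in \eqref{eq:foi} is $\tau w_k$. By
\eqref{eq:balance} and \eqref{eq:X}, the denominator is $(L_k-fm_k)/\mu$. It
follows that
\begin{equation}
\label{eq:Gamma}
\Gamma_k=\gamma_ka_kw_k,\qquad \gamma_k=\frac{\mu\tau\beta_k}{L_k-fr_k}.
\end{equation}

\smallskip
\emph{Step 3: summation over the network.} In case (i), let $q$ be a positive
vector with $Mq=R_0q$. In case (ii), let $q=B^*$. Define the positive weights
\[
v_i=\frac{q_i}{\sigma_iS_i^*},\qquad u_k=\gamma_k\sum_ic_{ik}q_i .
\]
In case (ii), the equilibrium equations give $\sum_kc_{ik}u_k=v_i$. In case
(i), $\sum_kc_{ik}u_k=R_0v_i\le v_i$, and $\Phi_i\ge0$ because
$X_i\le\Lambda_i/\mu=X_i^*$. In both cases, the Cauchy--Schwarz inequality and
\eqref{eq:X} give
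\begin{equation}
\label{eq:sum1}
\sum_iv_i\Phi_i\ge\sum_ku_k\sum_ic_{ik}\Phi_i\ge\sum_ku_kF_k(\bar b_k).
\end{equation}
On the other hand, by \eqref{eq:foi} and \eqref{eq:Gamma},
\begin{equation}
\label{eq:sum2}
\begin{split}
\sum_iv_i\lambda_iS_i^*\Bigl(1-\frac{B_i^*}{B_i}\Bigr)
&=\sum_k\Gamma_k\sum_ic_{ik}q_i\Bigl(1-\frac{B_i^*}{B_i}\Bigr)\\
&\le\sum_ku_ka_kw_k\Bigl(1-\frac{r_k}{b_k}\Bigr).
\end{split}
\end{equation}
The last step is an equality in case (i). In case (ii), it follows from
$\sum_ic_{ik}(B_i^*)^2/B_i\ge r_k^2/b_k$. Combining \eqref{eq:group},
\eqref{eq:sum1}, \eqref{eq:sum2} and \eqref{eq:venue}, we obtain
\begin{equation}
\label{eq:diss}
\sum_k\frac{u_k}{L_k}(\nu_k-r_k)^2\preceq0 .
\end{equation}

\smallskip
\emph{Step 4: conclusion.} We first observe that an entire solution with
$\nu_k\equiv r_k$ for all $k$ equals $\Sigma^*$. Indeed, $K_1$ and $K_\mu$ are
injective, so $b_k\equiv r_k$. Then \eqref{eq:Gamma} gives
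$\lambda_i\equiv\lambda_i^*$. With these constant forces of infection,
\eqref{eq:model} is an affine Hurwitz system, whose only solution bounded on
$\R$ is $\Sigma^*$.

Now use \eqref{eq:diss} with $\A=\A_b$. It shows that $\nu_k-r_k\in L^2(\R)$.
Since $\dot\nu_k$ is bounded, $\nu_k(t)\to r_k$ as $t\to\pm\infty$. If
$|t_j|\to\infty$, a subsequence of $x(t_j+\cdot)$ converges locally uniformly
to an entire solution. By dominated convergence, this solution has
$\nu_k\equiv r_k$, so it is $\Sigma^*$. Hence $x(t)\to\Sigma^*$ as
$t\to\pm\infty$.

The components of $x$ therefore belong to $\A_c$, and we may use
\eqref{eq:diss} again with $\A=\A_c$. This time the total derivative integrates
to zero over $\R$. Hence $\nu_k\equiv r_k$ for all $k$, and
$x\equiv\Sigma^*$.
\end{proof}

\subsection{Global stability of the disease-free equilibrium}

\begin{theorem}
\label{thm:dfe}
Assume \eqref{H}. If $R_0\le1$, then the disease-free equilibrium $\Sigma_0$ of
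\eqref{eq:model} is globally asymptotically stable in $\Omega$.
\end{theorem}

\begin{proof}
Let $x^j$ be solutions starting in $\Omega$, and let $t_j\to\infty$. Every
subsequence of $x^j(t_j+\cdot)$ has a further subsequence that converges
locally uniformly to an entire solution. By Proposition~\ref{prop:entire}(i),
$x^j(t_j)\to\Sigma_0$. Thus solutions converge to $\Sigma_0$ uniformly with
respect to initial data in $\Omega$. Together with continuous dependence on
bounded time intervals, this also gives stability.
\end{proof}

In epidemiological terms, a PrEP program that brings $R_0$ down to one
eliminates HIV, however high the prevalence is when the program starts.

\subsection{Global stability of the endemic equilibrium}

Let $\Omega_0=\{x\in\Omega: I_1=\dots=I_n=0\}$.

\begin{theorem}
\label{thm:ee}
Assume \eqref{H}. If $R_0>1$, then $\Sigma_+$ is the unique endemic equilibrium
of \eqref{eq:model}. It is stable and attracts every solution starting in
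$\Omega\setminus\Omega_0$.
\end{theorem}

\begin{proof}
Let $p$ be a positive vector with $p^TM=R_0p^T$, and put
$W_i=I_i+\eta_CC_i+\eta_AA_i$. Consider the function
\[
P=\sum_ip_i\Bigl(\tau I_i+\frac{\eta_C+\omega\tau}{\xi_2}\,C_i
+\frac{\eta_A+\alpha\tau}{\xi_1}\,A_i\Bigr),
\]
which is positive on $\Omega\setminus\Omega_0$. Along solutions,
\[
\dot P=\sum_ip_i(\tau B_i-W_i)
=\sum_j\Bigl(\sum_ip_iM_{ij}(x)-p_j\Bigr)W_j,
\]
where
\[
M_{ij}(x)=\tau\sigma_iS_i\sum_k
\frac{\beta_kc_{ik}c_{jk}}{\sum_hc_{hk}N_h}.
\]
Since $M(\Sigma_0)=M$ and $R_0>1$, we have $\dot P\ge0$ in a neighborhood
$\mathcal U$ of $\Sigma_0$ in $\Omega$.

On $\Omega$, all $W_i$ and $B_i$ are bounded by a constant multiple of $P$. In
particular, $\dot P\ge-\kappa P$ for some constant $\kappa>0$. Moreover,
$x-\Sigma_0$ solves a linear Hurwitz system forced by the terms $\pm B_i$.
Hence there are $\varepsilon,t_0>0$ such that, for every solution in $\Omega$,
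the bound $P\le\varepsilon$ on $[t-t_0,t]$ implies $x(t)\in\mathcal U$. On a
time interval where $P\le\varepsilon$, the function $P$ can thus decrease only
during the first $t_0$ units of time. Therefore
\begin{equation}
\label{eq:persist}
P(x(t))\ge\mathrm e^{-\kappa t_0}\min\{P(x(0)),\varepsilon\}
\qquad(t\ge0).
\end{equation}

Next, we show that an entire solution with $\inf P>0$ has $\inf B_i>0$ for all
$i$. Otherwise, translating in time and passing to a limit, we find an entire
solution with $\inf P>0$ and $B_i(0)=0$ for some $i$. Then $\lambda_i(0)=0$, so
$I_j(0)=0$ for every group $j$ that shares a venue with $i$. Since
\[
I_j(0)\ge\int_{-\infty}^0\mathrm e^{\xi_3t}B_j(t)\,dt,
\]
the incidence $B_j$ vanishes on $(-\infty,0]$. By irreducibility, this holds
for every group. Then all infected classes vanish at time $0$, which
contradicts $\inf P>0$.

Fix $\delta>0$, let $x^j$ be solutions starting in
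$\{x\in\Omega:P(x)\ge\delta\}$, and let $t_j\to\infty$. By \eqref{eq:persist},
every locally uniform limit of a subsequence of $x^j(t_j+\cdot)$ is an entire
solution with $\inf P>0$. By the previous paragraph and
Proposition~\ref{prop:entire}(ii), it equals $\Sigma_+$. So solutions converge
to $\Sigma_+$ uniformly with respect to initial data in this set. For small
$\delta$, the set is a neighborhood of $\Sigma_+$ in $\Omega$, which gives
stability. As $\delta$ is arbitrary, global attraction and uniqueness follow.
\end{proof}

\subsection{The classical models with risk groups}

In \cite{AMMJ,JSKSP}, individuals who develop AIDS leave the sexually active
population. The corresponding version of \eqref{eq:model} is obtained by
deleting the classes $A_i$ from \eqref{eq:foi}, from \eqref{eq:model} and from
$N_i$, while keeping $\xi_3=\rho+\phi+\mu$. We call it the \emph{withdrawal
model}. Its constants are those of Section~\ref{sec:model} with $\alpha=0$,
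$T_A=0$ and $f=\rho T_I$, and $\rho$ replaces $d$ in the definition of
$\Omega$.

\begin{theorem}
\label{thm:withdraw}
If $\eta_C\le2\mu\tau$, then the conclusions of Theorems~\ref{thm:dfe}
and~\ref{thm:ee} hold for the withdrawal model.
\end{theorem}

\begin{proof}
Replace $K_1$ by the identity, so that $y_A=y_I$, $\hat y=y_C$ and
$\nu=\bar b$. Identities \eqref{eq:f}, \eqref{eq:G} and \eqref{eq:balance}
remain valid. For $r>0$, Lemma~\ref{lem:two} gives $a\,b/y_I\preceq a$ and
$a\,y_I/\hat y\preceq a$. Since
\[
\frac{y_I}{b}+\frac{b}{y_I}\ge2,\qquad
\frac{\hat y}{b}+\frac{y_I}{\hat y}+\frac{b}{y_I}\ge3,
\]
we obtain \eqref{eq:late}. With $ay_I\simeq am$, this gives \eqref{eq:three}
for all $r\ge0$. The function $w$ is a convex combination of $y_I$ and
$\hat y$, and $\hat y$ has weight $\eta_CT_C/\tau\le2\mu T_C$. Hence
\eqref{eq:upper} holds. Step~4 of Proposition~\ref{prop:venue},
Lemma~\ref{lem:exist} and the proofs of this section then apply, with the terms
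in $A_i$ omitted.
\end{proof}

Taking $\phi=\eta_C=\psi_i=0$ and $C_i=E_i=0$ gives the following result.

\begin{corollary}
\label{cor:AM}
Let $c$ be as in Section~\ref{sec:model}. For all positive
$\Lambda_i,\mu,\beta_k,\sigma_i$ and all $\rho\ge0$, consider
\begin{equation}
\label{eq:AM}
\begin{gathered}
\dot S_i=\Lambda_i-\lambda_iS_i-\mu S_i,\qquad
\dot I_i=\lambda_iS_i-(\mu+\rho)I_i,\\
\lambda_i=\sigma_i\sum_k\beta_kc_{ik}
\frac{\sum_jc_{jk}I_j}{\sum_jc_{jk}(S_j+I_j)} .
\end{gathered}
\end{equation}
If $R_0\le1$, the disease-free equilibrium is globally asymptotically stable.
If $R_0>1$, there is a unique endemic equilibrium, which is stable and attracts
every solution with $\sum_iI_i(0)>0$.
\end{corollary}

System \eqref{eq:AM} contains the one-stage models with proportionate,
preferred and structured mixing of \cite{AMMJ,JSKSP,JSK}. Their versions with
two infectious stages are the case $\phi=\alpha=\eta_C=\psi_i=0$ of
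\eqref{eq:model}, for which \eqref{H} always holds.

\begin{remark}
\label{rem:sharp}
Two of the modeling assumptions cannot be dropped. The phenomena involved are
known \cite{HCC,Sharomi}, and we give two short examples. Both modify
\eqref{eq:AM} with one venue and $\mu=\sigma_i=1$.

First, let progression depend on the group. Take $n=2$, contact rates $(1,4)$,
$\Lambda=(4,1)$ and $(\rho_1,\rho_2)=(1,63)$. Then $R_0=9\beta/32$, and endemic
equilibria correspond to the positive roots $\Gamma$ of
\[
\beta=\Gamma+\frac{16(2+5\Gamma)}{9+33\Gamma}.
\]
For $\beta=49/15$, one root is $\Gamma=1/3$, although $R_0=147/160<1$.

Second, let PrEP be only partly protective. Take one group with contact rate
$1$ and $\rho=9$, add a PrEP class with $\psi=4$ and $\theta=0$, and let its
members be infected at rate $\lambda/4$. Then $R_0=\beta/25$, and endemic
equilibria correspond to the positive roots of
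$\beta=\lambda+10(20+\lambda)/(8+\lambda)$. For $\beta=24$, one root is
$\lambda=2$, although $R_0<1$.
\end{remark}

\section{Optimal allocation of a limited PrEP supply}
\label{sec:opt}

We return to \eqref{eq:model} and assume \eqref{H} throughout this section. A
\emph{program} is a constant vector $\psi\in[0,1]^n$ of uptake rates. By
Theorems~\ref{thm:dfe} and~\ref{thm:ee}, all solutions starting in
$\Omega\setminus\Omega_0$ converge to one equilibrium $\Sigma(\psi)$. The
long-term outcome of a program thus does not depend on the initial state.

\begin{corollary}
\label{cor:lmi}
A program eliminates HIV from an initial state in $\Omega\setminus\Omega_0$ if
and only if the matrix
\begin{equation}
\label{eq:lmi}
\operatorname{diag}(L_k/\beta_k)
-\tau\,c^T\operatorname{diag}(\sigma_i\pi_i\Lambda_i)\,c
\end{equation}
is positive semidefinite.
\end{corollary}

\begin{proof}
Elimination is equivalent to $R_0\le1$. We have $M=D_1cD_2c^T$, where
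$D_1=\operatorname{diag}(\tau\sigma_i\pi_i\Lambda_i)$ and
$D_2=\operatorname{diag}(\beta_k/L_k)$. So $R_0$ is the largest eigenvalue of
the positive semidefinite matrix $D_2^{1/2}c^TD_1cD_2^{1/2}$.
\end{proof}

After elimination, the number of PrEP users is
$\sum_i(1-\pi_i)\Lambda_i/\mu$. Both this number and \eqref{eq:lmi} are affine
in $\pi$. Finding the smallest supply that eliminates HIV is therefore a
semidefinite optimization problem. Minimizing coverage subject to $R_0\le1$ is a
standard problem \cite{HL}. The global theorems show that its solution also
ends an established epidemic.

The supply may be too small for elimination. Given a cost weight $\varpi\ge0$
and a capacity $\vartheta\ge0$, we consider a long-term version, with linear
cost, of the constrained problem in \cite{ST}:
\begin{equation}
\label{eq:opt}
\begin{gathered}
\text{minimize}\quad J(\psi)=\lim_{t_f\to\infty}\frac1{t_f}\int_0^{t_f}
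\sum_i\bigl(I_i(t)+\varpi E_i(t)\bigr)\,dt\\
\text{over }\psi\in[0,1]^n,\quad\text{subject to}\quad
\lim_{t\to\infty}\sum_iE_i(t)\le\vartheta .
\end{gathered}
\end{equation}
We say that group $i$ is \emph{riskier} than group $j$ if $\sigma_i\ge\sigma_j$
and $c_{ik}\ge c_{jk}$ for all $k$, with at least one strict inequality.

\begin{theorem}
\label{thm:priority}
Assume \eqref{H}. Problem \eqref{eq:opt} has a solution, and its solutions are
the same for all initial states in $\Omega\setminus\Omega_0$. Let $\psi$ be a
solution that does not eliminate HIV. If group $i$ is riskier than group $j$
and $\psi_j>0$, then $\psi_i=1$.
\end{theorem}

\begin{proof}
The cost and the constraint are continuous functions of $\Sigma(\psi)$. We
claim that $\Sigma(\psi)$ is continuous in $\psi$. If $\psi^s\to\psi$, every
limit point of $\Sigma(\psi^s)$ is an equilibrium for $\psi$. When
$R_0(\psi)\le1$, there is only one. When $R_0(\psi)>1$, the strict inequality
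in the proof of Lemma~\ref{lem:exist} persists for large $s$. The fixed points
corresponding to $\Sigma(\psi^s)$ then lie above $\varepsilon c^Tq$, so the
limit point is endemic. This proves the claim. Since $\psi=0$ is feasible, a
solution exists.

Let $\psi$ be optimal with $\Sigma(\psi)$ endemic, and mark the values at
$\Sigma(\psi)$ by stars. Suppose that $i$ is riskier than $j$, that $\psi_j>0$
and that $\psi_i<1$. For small $\delta>0$, put $E_i'=E_i^*+\delta$,
$E_j'=E_j^*-\delta$, and $E_h'=E_h^*$ for the other groups. Consider the
order-preserving maps
\[
\widetilde B_h(r)=(\Lambda_h-\mu E_h')\frac{\lambda_h(r)}{\mu+\lambda_h(r)},
\qquad \Theta(r)=c^T\widetilde B(r).
\]
For $\delta=0$, one would have $\widetilde B(r^*)=B^*$. Since
$\lambda_i^*>\lambda_j^*$ and $c_{ik}\ge c_{jk}$, for $\delta>0$ we have
\[
\Theta(r^*)\le r^*,\qquad \sum_h\widetilde B_h(r^*)<\sum_hB_h^* .
\]
The iterates of $r^*$ under $\Theta$ decrease to a fixed point $r'$. Define
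\[
S_h'=\frac{\Lambda_h-\mu E_h'}{\mu+\lambda_h(r')},\qquad
\psi_h'=\frac{(\mu+\theta_h)E_h'}{S_h'} .
\]
These values, with incidences $\widetilde B(r')$, give an equilibrium $\Sigma'$
for the rates $\psi'$. Because $\lambda_h(r')\le\lambda_h^*$, we have
$\psi_h'\le\psi_h$ for $h\ne i$, and $\psi_i'\le1$ if $\delta$ is small. So
$\psi'$ is a program.

We check that $\Sigma'=\Sigma(\psi')$. If $r'\ne0$, then
$\Sigma'\notin\Omega_0$, and this follows from global attraction. If $r'=0$,
then $\pi_h'\Lambda_h=\Lambda_h-\mu E_h'$, so $\Theta$ has the same derivative
at $0$ as the map \eqref{eq:Psi} for $\psi'$. If $R_0(\psi')>1$, the proof of
Lemma~\ref{lem:exist} would give a positive vector $r_0\le r^*$ with
$\Theta(r_0)\ge r_0$, and hence $r'\ge r_0$. Thus $R_0(\psi')\le1$, and again
$\Sigma'=\Sigma(\psi')$.

The program $\psi'$ has the same total number of PrEP users as $\psi$, and
$\sum_hI_h'=T_I\sum_h\widetilde B_h(r')<\sum_hI_h^*$. This contradicts
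optimality.
\end{proof}

Suppose, for example, that mixing is proportionate, susceptibilities are equal
and contact rates are distinct. An optimal program that does not eliminate HIV
then has maximal uptake above some activity level and none below it. At most
one group has an intermediate rate.

\section{Conclusion and future work}
\label{sec:end}

We have shown that $R_0$ determines the global dynamics of the SICAE model with
any number of risk groups and any connected structured mixing. The assumptions
are that PrEP is fully protective, that the course of infection is common to
all groups, and that the treated class satisfies \eqref{H}. The result allows
large AIDS mortality and covers the parameter values used for Cape Verde. The
proof also gives global stability of the endemic equilibrium for the classical
one-stage and two-stage HIV models with risk groups and common progression
rates. For constant PrEP programs, we deduced an exact criterion for
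elimination and a priority rule by risk.

By Remark~\ref{rem:sharp}, the first two assumptions cannot be removed in
general. We do not know whether \eqref{H} can be removed. Our proof does not
cover heterosexual mixing, in which the two sides of a contact come from
different pools, or an additional acute stage before $I$. Some restriction on
the stages is to be expected in view of \cite{TCC}. It would also be of
interest to know whether time-dependent programs can improve on the constant
ones in \eqref{eq:opt}.

\end{document}
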